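# Pairs and Triangles Determine the Minimax Rate of Every Nested Functional of Conditional Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional divergences and conditional information are obtained from a joint density by repeatedly integrating out variables and applying smooth functions. We find the minimax exponent of every nonconstant functional of this kind, for Hölder densities of any smoothness $s>0$ that are bounded away from zero. The rate is
$$n^{-1/2}+n^{-4s/(4s+d)}+n^{-3s/(2s+\mu)},$$
where $d$ and $\mu$ are read off from the second and third derivatives of the functional. Higher derivatives never matter. The bounds match up to constants, except in part of the range where the last term dominates, where they match up to $\log^2 n$. The last term has no counterpart in the classical theory of integral functionals, and it can dominate already for three scalar variables.

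## 1 Introduction

Most measures of conditional dependence are built in the same way. We integrate a joint density to get marginals, divide to get conditionals, apply a power or a logarithm, and integrate again. The accuracy with which the result can be estimated should depend on how these operations are nested.

Póczos and Schneider [2012] gave consistent nearest neighbor estimators for a family of such quantities. They left open the convergence rates and their dependence on the dimensions. They also set aside a second conditional Rényi divergence, in which the logarithm stands between two integrals. More broadly, they asked which functionals can be estimated without first estimating the density. We study a quantitative form of this question. *Our goal* is to determine the best possible rate for every functional built from these operations.

We attach to each functional a *pair dimension* $d$ and a *triangle dimension* $\mu\le d$, and prove that its minimax rate is
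$$\rho_n\doteq n^{-1/2}+n^{-4s/(4s+d)}+n^{-3s/(2s+\mu)}. \tag{1}$$
The dimension of the density does not appear. The parametric rate is attainable exactly when $s\ge d/4$, and the third term dominates exactly when $s<\mu-3d/4$.

For all the conditional divergences and information measures of Póczos and Schneider, including the one they set aside, (1) is exact up to constants at every smoothness, and the third term is negligible. In general it is needed. For scalar $X,Y,Z$ and $s<1/4$, the functional
$$\iiint p(x|y)\,p(y|z)\,p(z|x)\,dx\,dy\,dz$$
has minimax rate $n^{-3s/(2s+1)}$. This is polynomially slower than the rate $n^{-4s/(4s+1)}$ suggested by its second derivative.

Section 2 reviews earlier work, and Section 3 defines the functionals and their two dimensions. Section 4 constructs the estimator. Section 5 states and proves the upper and lower bounds. Section 6 works out examples, and Section 7 discusses limitations.

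**Notation:** Integrals are over unit cubes, and finite sets carry the uniform probability measure. We write $a\lesssim b$ for $a\le Cb$, where $C$ depends only on the functional and the density class, and $a\asymp b$ when $a\lesssim b\lesssim a$. The sample size $n$ is taken large. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

## 2 Related work

For integral functionals $\int\phi(p)$ of a $d$-dimensional density, the first two terms of (1) go back to Bickel and Ritov [1988] and Birgé and Massart [1995]. Kerkyacharian and Picard [1996] and Tchetgen et al. [2008] showed that $\int p^3$ is no harder to estimate than $\int p^2$. Mukherjee et al. [2015] treat adaptation. In this classical theory the quadratic term decides the rate.

Krishnamurthy et al. [2014] reached the parametric rate for Rényi divergences when $s>d/4$. Singh and Póczos [2016] and Berrett and Samworth [2023] obtained rates for nearest neighbor estimators. The closest work on conditional quantities is Kandasamy et al. [2015]. Their influence function estimators cover conditional Tsallis divergence and information, and have error $n^{-1/2}+n^{-2s/(2s+d)}$. This is optimal only for $s\ge d/2$. We know of no earlier determination of the rate for nested functionals in general.

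Our proofs borrow several ideas:

- Taylor expansion with independent subsamples is a standard method for smooth functionals [Nemirovski, 2000, Chang and Kuchibhotla, 2026]. Truncating products of resolution levels is also central to Robins et al. [2008].
- The seminorm in Step 3 is a weighted version of the cut norm of Frieze and Kannan [1999].
- Recovering the short side of a sparse rectangular matrix from an unbiased Gram matrix is known from bipartite block models [Florescu and Perkins, 2016].
- Our hard densities resemble block models below the detection threshold [Mossel et al., 2015]. We analyze them by the information percolation method of Polyanskiy and Wu [2020]; see also Abbe and Boix-Adserà [2020].

## 3 Nested Functionals and Their Dimensions

Let $\mathcal U_c$ be the set of Borel functions $f:[0,1]^D\to[1/c,c]$. Give $\mathcal U=\bigcup_{c>1}\mathcal U_c$ the supremum norm.

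**Definition 1 (Nested functionals).** *Terms* are functions of $f\in\mathcal U$ and of finitely many variables $u_v\in[0,1]$, generated by these rules.

1. The value $f(u_{v_1},\dots,u_{v_D})$, with distinct $v_1,\dots,v_D$, is a term. So is any fixed bounded Borel function of the variables.
2. If $E$ is a term, so is $\int_0^1E\,du_v$.
3. If $E_1,\dots,E_l$ are terms and $\phi$ is $C^\infty$ on an open set $\mathcal O$, then $\phi(E_1,\dots,E_l)$ is a term, provided that for each $c$ its arguments stay in a compact subset of $\mathcal O$ as $f$ ranges over $\mathcal U_c$.

A *nested functional* $T$ is a term without free variables.

Replacing $f$ by $f/\int f$ keeps $T$ in this class and does not change its values on densities. We therefore assume that $T(cf)=T(f)$ for all $c>0$.

**Definition 2 (Diagrams).** A *diagram* of order $m$ is a list $\pi=(e_1,\dots,e_m)$ of *slots*, each a $D$-tuple of distinct variables. Diagrams that differ by a renaming of variables are identified. The *overlap* $d_{ij}=|e_i\cap e_j|$ is the number of variables shared by slots $i$ and $j$.

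**Lemma 3.** *A nested functional is infinitely Fréchet differentiable, and*
$$T^{(m)}(f)[h_1,\dots,h_m]=\sum_\pi\int W_\pi(f)(u)\prod_{i=1}^m h_i(u_{e_i})\,du, \tag{2}$$
*where $\pi$ runs over the diagrams of order $m$. The weights $W_\pi(f)$ are unique almost everywhere, and uniformly bounded on each $\mathcal U_c$.*

*Call $\pi$ active if $W_\pi(f)$ is not almost everywhere zero for some $f$. Then:*

*(i) permuting or deleting slots of an active diagram gives an active diagram;*

*(ii) an active diagram has nonzero weight at some positive $C^\infty$ density.*

*Proof.* By induction on the rules, each term $E$ is smooth in $f$ and bounded on $\mathcal U_c$, and $E'(f)[h]$ is a finite sum of expressions $\int\widetilde E(f)(u,u')h(u_e)\,du'$. Here $\widetilde E$ is a term, and $u'$ lists the variables of the tuple $e$ that are not free in $E$. Rule 3 is handled by the chain rule. In rule 2, the integrated variable joins $u'$ if it belongs to $e$, and is integrated inside $\widetilde E$ otherwise. Iteration gives (2), with weights that are terms.

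The right side of (2) integrates $h_1\otimes\dots\otimes h_m$ against a signed measure on $[0,1]^{mD}$, and it determines that measure. The summand for $\pi$ is carried by the points whose pattern of equal coordinates is exactly $\pi$. These sets are disjoint, which proves uniqueness.

Since $T^{(m)}$ is symmetric, permutations preserve activity. If $\pi$ is inactive, its summand vanishes for all $f$, and so does its derivative. That derivative is the sum of the order $m+1$ summands whose first $m$ slots form $\pi$. By uniqueness they are all inactive. This proves (i).

Finally, if $f_j\to f$ almost everywhere within $\mathcal U_c$, then every term converges almost everywhere, by induction and dominated convergence. Mollifying and normalizing $f$ gives (ii). ∎

**Definition 4 (Pair and triangle dimensions).** The *pair dimension* $d$ of $T$ is the largest overlap of an active diagram of order two. For a diagram $\pi$ of order three, put
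$$t=|e_1\cap e_2\cap e_3|,\qquad \tau=d_{12}+d_{13}+d_{23}-t=3D-|e_1\cup e_2\cup e_3|,$$
$$\mu(\pi)=\min\Big\{\frac{d_{12}+d_{13}}2,\ \frac{d_{12}+d_{23}}2,\ \frac{d_{13}+d_{23}}2,\ \frac\tau3\Big\}.$$
The *triangle dimension* $\mu$ of $T$ is the largest $\mu(\pi)$ over active diagrams of order three. Empty maxima are zero.

By uniqueness, $d$ and $\mu$ depend only on $T$, and not on the formula used to write it. By Lemma 3(i), every overlap in every active diagram is at most $d$. In particular, $\mu\le d$.

## 4 The Estimation Problem and the Estimators

Let $\mathcal P(s,L)$ be the set of densities in $\mathcal U_L$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, those of highest order being $(s-\lceil s\rceil+1)$-Hölder with constant $L$. From $n$ independent observations we want to estimate $T(p)$. The minimax risk is
$$\mathcal R_n\doteq\inf_{\widehat T}\sup_{p\in\mathcal P(s,L)}\mathbb E|\widehat T-T(p)|.$$

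The construction uses $d$ only as an upper bound on overlaps. In this section and Section 5.1 we replace $d$ by $\max(d,4s)$, so that
$$\varepsilon\doteq n^{-4s/(4s+d)}\ge n^{-1/2}.$$
We split the sample into a fixed number of equal blocks and write $n$ for the block size. This affects only constants.

**Step 1: Expansion.** Let $V_j$ consist of the functions that are polynomials of degree less than $\lceil s\rceil$ in each variable on each dyadic cube of side $2^{-j}$. Let $\Pi_j$ be the orthogonal projection onto $V_j$. Its kernel is $O(2^{jD})$ and vanishes unless both arguments lie in the same cube. Also, $\|p-\Pi_jp\|_\infty\lesssim2^{-js}$. Put $\Delta_0=\Pi_1$, and $\Delta_j=\Pi_{j+1}-\Pi_j$ for $j\ge1$.

From one block, compute the projection density estimate $\hat p\in V_{j_0}$, where $2^{j_0}\asymp n^{1/(2s+D+1)}$. By Bernstein's inequality and a union bound, $q=p-\hat p$ satisfies $\|q\|_\infty\lesssim2^{-j_0s}$ with probability at least $1-1/n$. We condition on this event. Its complement costs $O(1/n)$, because we output zero if $\hat p\notin\mathcal U_{2L}$ and truncate the final estimate to a bounded interval containing $T(\mathcal P(s,L))$.

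Since $\Delta_j\hat p=0$ for $j\ge j_0$, we have $\|\Delta_jq\|_\infty\lesssim2^{-js}$ for all $j$. Take $J=\lceil s^{-1}\log_2n\rceil$ and $\bar q=\sum_{j\le J}\Delta_jq$. For a sufficiently large fixed $m_0$, Taylor's theorem gives
$$T(p)=T(\hat p)+\sum_{m=1}^{m_0}\frac1{m!}T^{(m)}(\hat p)[\bar q,\dots,\bar q]+O(1/n). \tag{3}$$

If $\Gamma$ is a linear combination of the projections, a block $O_1,\dots,O_n$ gives the unbiased estimate
$$\widehat{\Gamma q}=\frac1n\sum_{l=1}^n\Gamma(\cdot,O_l)-\Gamma\hat p. \tag{4}$$
We estimate the term $m=1$ of (3) by substituting (4) with $\Gamma=\Pi_{J+1}$. The error is $O(n^{-1/2})$.

**Step 2: Pieces.** For $m\ge2$, expand each $\bar q$ into levels and sort them as $j_1\ge\dots\ge j_m$. Then sum over $j_1$. The number of rearrangements is the same for all $j_1>j_2$, so the first argument becomes $\Gamma_1q$, where
$$\Gamma_1=c\,\Delta_{j_2}+c'(\Pi_{J+1}-\Pi_{j_2+1}),\qquad 0\le c,c'\le m!.$$
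For $i\ge2$ put $\Gamma_i=\Delta_{j_i}$ and $K_i=2^{j_i}$. Put $K_1=K_2$.

By (2), the order $m$ term is a sum, over active diagrams and dyadic $K_2\ge\dots\ge K_m$, of *pieces*
$$\int W(u)\prod_{i=1}^m q_i(u_{e_i})\,du,\qquad q_i=\Gamma_iq,\qquad\|q_i\|_\infty\le\delta_i\doteq C_0K_i^{-s}. \tag{5}$$
Here $W$ is known and bounded, and $C_0$ is a known constant. Each $\Gamma_i$ has bounded norm on $L^2$. The function $\Gamma_i(\cdot,w)$ has bounded $L^1$ norm and is supported in the dyadic cube of side $1/K_i$ containing $w$.

Let $\hat q_i$ be the estimate (4), using a different block for each slot. Different pieces may share blocks. We estimate a piece by zero if
$$K_2>K_*\doteq n^{2/(4s+d)},\qquad\text{or if}\quad m\ge4\ \text{ and }\ K_4>K_0\doteq n^{1/(2s+d)}. \tag{6}$$

**Step 3: Removing all but three slots.** For $i\ge4$ define the seminorm
$$\|g\|_{(i)}=\sup_{\|\varphi_l\|_\infty\le1}\Big|\int W(u)\,g(u_{e_i})\prod_{l\ne i}\varphi_l(u_{e_l})\,du\Big|.$$
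Let $\tilde q_i$ minimize $\|g-\hat q_i\|_{(i)}$ over $g\in V_{j_i+1}$ with $\|g\|_\infty\le\delta_i$. Replace $q_i$ by $\tilde q_i$ in (5), and integrate out the variables outside $e_1\cup e_2\cup e_3$. What remains is $\prod_{i\ge4}\delta_i$ times a piece with three slots and a known bounded weight.

If $m=2$, add a dummy slot with fresh variables, $q_3=\hat q_3=1$ and $K_3=1$. From now on write $K=K_2$ and $k=K_3$.

**Step 4: Making the shared variables discrete.** Encode the variables as follows.

- The index $i_0$ records the dyadic intervals of length $1/k$ containing the variables common to all three slots.
- The indices $i_{13}$ and $i_{23}$ do the same for the variables shared by exactly those two slots.
- The index $i_{12}$ records what is needed, beyond $i_0$, to locate each variable of $e_1\cap e_2$ in a dyadic interval of length $1/K$.
- The position of a variable within its finest recorded interval, or the whole variable if it is unshared, is assigned to the first slot containing it. Let $r_i$ collect what is assigned to slot $i$.

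Under Lebesgue measure these coordinates are independent and uniform. Let $S$ and $S_{ij}$ be the numbers of values of $i_0$ and $i_{ij}$, and put $N_{ij}=SS_{ij}$. Then
$$S=k^t,\qquad N_{12}=K^{d_{12}},\qquad N_{13}=k^{d_{13}},\qquad N_{23}=k^{d_{23}}. \tag{7}$$

On each cube of side $1/K$, expand $q_2$ in the variables of $e_1\cap e_2$, using a rescaled copy of a fixed orthonormal basis of piecewise polynomials. On cubes of side $1/k$, expand $q_3$ likewise in all its shared variables. Absorb the basis functions into the weight. The piece becomes a sum of boundedly many forms
$$\Lambda=\int W\,F_1(i_0,i_{12},i_{13},r_1)\,F_2(i_0,i_{12},i_{23},r_2)\,F_3(i_0,i_{13},i_{23},r_3), \tag{8}$$
where $|W|\lesssim1$ and $|F_i|\lesssim\delta_i$. The weight may depend on all the coordinates.

The linear maps $q_i\mapsto F_i$ have bounded norm on $L^1$ and $L^2$. Applied to $\hat q_i$, they give independent unbiased estimates $\widehat F_i$. Since $p\le L$, these have two properties.

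- **(N1)** $\operatorname{Var}\langle\widehat F_i,g\rangle\lesssim\|g\|_2^2/n$ for every $g$.
- **(N2)** $\widehat F_i-F_i$ is the centered average of $n$ i.i.d. random functions. Each has $L^1$ norm $O(1)$ and is carried by a single value of the three discrete arguments. That value has a distribution bounded by a constant times the uniform one.

**Step 5: Estimating a form (8).** Let $\omega=(i_0,i_{23},r_2,r_3)$. Let $M_\omega$ be the $S_{13}\times S_{12}$ matrix with entries
$$(S_{12}S_{13})^{-1/2}\int WF_1\,dr_1.$$
Two further blocks give independent copies of $\widehat F_1$, and hence estimates $M'_\omega$ and $M''_\omega$.

Given a rank $R$, let $P_\omega$ project onto the $R$ leading eigenvectors of the symmetric part of $M'_\omega M''^{\,T}_\omega$. Take $P_\omega=I$ if $R\ge S_{13}$. Define
$$\widehat\Lambda_R=\int W\,\widehat F_1\,\widehat F_2\,(P_\omega\widehat F_3),$$
where $P_\omega$ acts on the argument $i_{13}$. Thus $\widehat\Lambda_0=0$, and $\widehat\Lambda_\infty$ is unbiased.

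**The choice of $R$.** In *Case A*, where $\mu=d$ or $d=4s$, put $\nu=d$. In *Case B*, which covers the rest, put $\nu=\max(\mu,2d/3)$. Let
$$\varrho=K/k,\qquad y=(k^{2s+\nu}/n)^{1/2},\qquad x=\varrho^{\,s+d/4}\,y.$$
In Case A take $R=\infty$ if $x^2y\le1$, and $R=0$ otherwise. In Case B use the first applicable rule.

1. If $k\le n^{1/(4d)}$, take $R=\infty$.
2. If $x>1$, take $R=0$.
3. If $\tau\le3\nu$, take $R=\infty$.
4. Take $R=\lfloor x^{-2}\rfloor$.

In rule 4 we have $\tau>3\mu$. The three slots form an active diagram by Lemma 3(i), so two of their overlaps sum to at most $2\mu$. The form (8) and the properties (N1), (N2) are symmetric in the slots. Before applying Step 5, we relabel the slots so that $d_{12}+d_{13}\le2\mu$ and $N_{13}\le N_{12}$.

The estimator $\widehat T$ is the sum of $T(\hat p)$ and all these estimates.

## 5 Convergence Rate Results

Let $T$ be a nested functional, let $s>0$, and let $\rho_n$ be as in (1).

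**Theorem 5 (Upper bound).** *For every $L>1$, we have $\mathcal R_n\lesssim\rho_n\log^2n$. If $s>\mu-3d/4$ or $\mu=d$, then $\mathcal R_n\lesssim\rho_n$.*

**Theorem 6 (Lower bound).** *If $T$ is not constant, there is $L_0=L_0(T,s)$ such that $\mathcal R_n\gtrsim\rho_n$ for every $L\ge L_0$.*

### 5.1 Proof of the Upper Bound

**Lemma 7.** *In Step 3, $\mathbb E\|\tilde q_i-q_i\|_{(i)}\lesssim(K_i^d/n)^{1/2}$.*

*Proof.* Since $q_i$ is feasible, $\|\tilde q_i-q_i\|_{(i)}\le2\|\hat q_i-q_i\|_{(i)}$. Write $u_{e_i}=(c+o)/K_i$, with an integer vector $c$ and $o\in[0,1)^D$. Move the supremum inside the integrals over $o$ and over the variables outside $e_i$, and fix those variables.

What is left is an average over $c$. In it, each $\varphi_l$ is a vector of at most $K_i^d$ numbers in $[-1,1]$. By multilinearity, the supremum is attained at one of at most $2^{mK_i^d}$ sign patterns. The function $\Gamma_i(\cdot,w)$ is $O(K_i^D)$ and is supported in one cube. So for each pattern, the average is a centered mean of $n$ independent bounded variables. Hoeffding's maximal inequality gives the claim. ∎

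**Lemma 8.** *For a form (8), put*
$$\mathcal E=\sum_{\{i,j,l\}=\{1,2,3\}}\Big(\frac{\delta_i\delta_j}{\sqrt n}+\frac{\delta_l\sqrt{N_{ij}}}n\Big),\qquad\sigma=\frac{(N_{12}N_{13})^{1/4}}{\sqrt n}.$$
*Then*
$$\mathbb E|\widehat\Lambda_\infty-\Lambda|\lesssim\mathcal E+\Big(\frac{N_{12}N_{13}N_{23}}{Sn^3}\Big)^{1/2}. \tag{9}$$
*If $N_{13}\le N_{12}$ and $\sigma\le1$, then for finite $R$,*
$$\mathbb E|\widehat\Lambda_R-\Lambda|\lesssim\mathcal E+\Big(\frac{RN_{12}N_{23}}{n^3}\Big)^{1/2}+\delta_2\delta_3\Big(\frac{\delta_1}{\sqrt{R+1}}+\sigma\log n\Big). \tag{10}$$

*Proof.* Write $A=S_{13}$, $B=S_{12}$ and $R'=\min(R,A)$.

*Variance.* Condition on the projections, and expand each $\widehat F_i$ as $F_i$ plus noise. Consider the term with noise in a nonempty set $I$ of slots. By independence and (N1), its second moment is at most $(C/n)^{|I|}$ times the squared Hilbert–Schmidt norm of the corresponding $|I|$-linear form.

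A form $\int\kappa\prod_{i\in I}G_i$ has squared norm at most $\int\kappa^2$ times a factor for the shared indices. An index with $b$ values that occurs in $j\ge2$ of the $G_i$ contributes $b^{j-1}$ to this factor. This follows by using normalized indicators as a basis. The cases with $|I|\ge2$ are listed below. In the first two rows, slot 3 has its own copy $i'_{13}$ of the index $i_{13}$.

| $I$ | $\kappa$ | bound on $\int\kappa^2$ | factor |
|---|---|---|---|
| $\{1,2,3\}$ | $WA\,P_\omega(i_{13},i'_{13})$ | $R'$ | $N_{12}N_{23}$ |
| $\{1,3\}$ | $WF_2A\,P_\omega(i_{13},i'_{13})$ | $\delta_2^2R'$ | $S$ |
| $\{1,2\}$ | $W\,P_\omega F_3$ | $\delta_3^2$ | $N_{12}$ |
| $\{2,3\}$ | $P_\omega(WF_1)$ | $\delta_1^2$ | $N_{23}$ |

For $|I|=1$, multiply one of the last two kernels by the other noiseless $F_i$; the factor is then $1$. Since $SR'\le N_{13}$, the standard deviation is
$$O\big(\mathcal E+(R'N_{12}N_{23}/n^3)^{1/2}\big).$$
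For $R\ge A$ there is no bias. This proves (9), and (10) in that case.

*Bias.* Now let $R<A\le B$ and $\sigma\le1$. The conditional bias is at most a constant times
$$\delta_2\delta_3\int\|M_\omega^T(I-P_\omega)\|\,d\omega.$$
Fix $\omega$ and drop it from the notation. Put $E'=M'-M$, $E''=M''-M$ and $\ell=\log n$. Note that $B\le n^2$ and $SA/n\le\sigma^2\le SB/n$.

By (N2), $E'$ is the centered average of $n$ copies of a random matrix $Y$ with at most one nonzero entry. That entry is $O(S\sqrt{AB})=O(n\sigma^2)$, and each position is occupied with probability $O(1/(SAB))$. Hence, for a fixed $B\times l$ matrix $Q$ with $l\le B$,
$$\|\mathbb E\,YQQ^TY^T\|\lesssim S\|Q\|_F^2\le Sl\|Q\|^2,\qquad\|\mathbb E\,Q^TY^TYQ\|\lesssim SA\|Q\|^2.$$

We use the matrix Bernstein inequality [Tropp, 2015, Theorem 6.1.1]. For independent centered $m_1\times m_2$ matrices with $\|Z_i\|\le b$, it states that
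$$\mathbb E\Big\|\sum Z_i\Big\|\le\sqrt{2v\log(m_1+m_2)}+\tfrac b3\log(m_1+m_2),$$
where $v=\max(\|\sum\mathbb EZ_iZ_i^T\|,\|\sum\mathbb EZ_i^TZ_i\|)$. Writing $\operatorname{row}(Q)$ for the largest Euclidean norm of a row, we obtain
$$\mathbb E\|E'Q\|\lesssim\ell\Big(\|Q\|\sqrt{S\max(A,l)/n}+\sigma^2\operatorname{row}(Q)\Big). \tag{11}$$
The same bound holds for $E''$.

Let the columns of $U$ be an orthonormal basis of the row space of $M$. There are at most $A$ of them. Taking $Q=U$ and $Q=I$ in (11) gives
$$\mathbb E\|E'U\|+\mathbb E\|E''U\|\lesssim\ell\sigma,\qquad\mathbb E\|E''\|\lesssim\ell\sqrt{SB/n}.$$

We also have $\mathbb E\operatorname{row}(E''^{\,T})\lesssim\ell$. If $SB\le n$, this follows from the last bound. If $SB>n$, each column of $E''$ receives a binomial number of observations with bounded mean. The largest of these $B$ counts has expectation $O(\ell)$. Each observation contributes $O(\sigma^2)$ to the norm of its column, and so does the centering.

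Applying (11) conditionally with $Q=E''^{\,T}$ now gives $\mathbb E\|E'E''^{\,T}\|\lesssim\ell^2\sigma^2$. Therefore
$$\zeta\doteq\|E'U\|+\|E''U\|+\|E'E''^{\,T}\|^{1/2}\qquad\text{satisfies}\qquad\mathbb E\zeta\lesssim\ell\sigma.$$

Let $G=MM^T$, and let $\widehat G$ be the symmetric part of $M'M''^{\,T}$. For a unit vector $v$, the vector $M^Tv$ lies in the range of $U$. Hence
$$|v^T(\widehat G-G)v|\le\zeta\|M^Tv\|+\zeta^2\le\tfrac12v^TGv+\tfrac32\zeta^2.$$
If also $Pv=0$, this inequality and the minimax principle for eigenvalues give
$$v^TGv\le2\lambda_{R+1}(\widehat G)+3\zeta^2\le3\lambda_{R+1}(G)+6\zeta^2.$$
Finally, $\lambda_{R+1}(G)\le\|M\|_F^2/(R+1)\lesssim\delta_1^2/(R+1)$. This proves (10). ∎

**Proof of Theorem 5.** All sums below are dyadic. The pieces discarded in (6) contribute $O(K_*^{-2s}+K_0^{-4s})=O(\varepsilon)$.

By Lemma 7 and telescoping, Step 3 changes a piece by at most $Cn^{-1/2}K_4^{d/2+s}\prod_{i=1}^m\delta_i$ in expectation. Summing over $K_2\ge K_3\ge K_4$ and the remaining levels gives
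$$n^{-1/2}\sum_{K_4\le K_0}K_4^{d/2-3s}\lesssim n^{-1/2}+K_0^{-4s}\log n\lesssim\varepsilon.$$

The factors $\prod_{i\ge4}\delta_i$ have a bounded sum. It therefore remains to add up the errors of Step 5 over $k\le K\le K_*$. By (7),
$$\sum_{k\le K\le K_*}\mathcal E\lesssim\sum_{k\le K\le K_*}k^{-s}\Big(\frac{K^{-s}}{\sqrt n}+\frac{K^{d/2}}n\Big)\lesssim\varepsilon.$$
We omit $\mathcal E$ from now on.

Put $a=K^{-2s}k^{-s}=\varrho^{-2s}k^{-3s}$. The choice $R=0$ has error $O(a)$. If $\tau\le3\nu$, the last term of (9) is at most
$$\big(\varrho^dk^{3\nu}/n^3\big)^{1/2}=a\,x^2y. \tag{12}$$

*Case A.* Here $\tau\le3d=3\nu$ always holds. The error is thus $O(a\min(1,\varrho^{2s+d/2}y^3))$. Summing over $\varrho$ gives a constant times
$$k^{-3s}\min(1,y)^{12s/(4s+d)}.$$
This grows like $k^{3sd/(4s+d)}$ for $k\le K_0$, and equals $k^{-3s}$ afterwards. Its sum is $O(K_0^{-3s})=O(n^{-3s/(2s+d)})$. If $\mu=d$, this is the third term of (1). If $d=4s$, it is $O(n^{-1/2})$.

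*Case B.* Here $4s<d$. Under rule 1, the last term of (9) is at most $K^{d/2}k^dn^{-3/2}$. Its sum is $O(\varepsilon)$.

Under rules 2–4 we claim that the error is $O(a\min(1,x)\log n)$. This is clear for rule 2. For rule 3 it follows from (12), since $y\le x\le1$.

For rule 4, note that at most one of the $N_{ij}$ involves $K$. Hence
$$\sigma\le\varrho^{d/4}k^{\nu/2}n^{-1/2}=xK^{-s}\le1.$$
Every $\delta_i$ is at least a constant times $K^{-s}$, so $\delta_2\delta_3\sigma\lesssim ax$ after the relabeling. Also $N_{12}N_{23}\le\varrho^dk^{2d}\le\varrho^dk^{3\nu}$. By (12), the second term of (10) is then at most $\sqrt R\,ax^2\le ax$. Finally, $a/\sqrt{R+1}\le ax$. This proves the claim.

Because $d/4>s$, summing over $\varrho$ gives
$$\sum_\varrho a\min(1,x)\lesssim k^{-3s}\min(1,y)^{8s/(4s+d)}=\min(k^{-3s},\varepsilon k^\gamma),\qquad\gamma=\frac{4s(\nu-s-3d/4)}{4s+d}.$$

If $s>\mu-3d/4$, then $\gamma<0$. The sum over $k>n^{1/(4d)}$ is polynomially smaller than $\varepsilon$, which absorbs the logarithm.

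Otherwise $\nu=\mu$ and $\gamma\ge0$. The two expressions in the minimum meet at $k=n^{1/(2s+\mu)}$, so their sum is $O(n^{-3s/(2s+\mu)}\log n)$. Including the logarithm from the claim finishes the proof. ∎

### 5.2 Proof of the Lower Bound

We use random functions $f$ that have bounded Hölder norm and converge uniformly to a smooth positive density $p_0$. Then $f/\int f\in\mathcal P(s,L)$ for all $L\ge L_0$.

Suppose that we observe a Poisson process with intensity $2nf$. With probability tending to one it has at least $n$ points. Then $n$ of them, chosen at random, form a sample from $f/\int f$, and $T(f/\int f)=T(f)$. By the method of two fuzzy hypotheses [Tsybakov, 2009, Section 2.7.4], we get $\mathcal R_n\gtrsim b_n$ from any two priors on $f$ such that:

- the two laws of the process are within total variation distance $1/2$;
- the prior means of $T(f)$ differ by at least a constant times $b_n$;
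- both prior standard deviations of $T(f)$ are $o(b_n)$.

**The first term.** Since $T$ is not constant, Lemma 3 gives a smooth $p_0$ and a smooth $h$ with $T'(p_0)[h]\ne0$. Comparing $p_0$ with $p_0+cn^{-1/2}h$ for small $c$ gives $\mathcal R_n\gtrsim n^{-1/2}$.

**Random perturbations.** Let $\pi$ be an active diagram of order $m\in\{2,3\}$. Assume that it is *maximal*, meaning that no further identification of variables gives an active diagram. Choose a smooth positive density $p_0$ and smooth $g_1,\dots,g_m$ with
$$\int W_\pi(p_0)(u)\prod_ig_i(u_{e_i})\,du\ne0. \tag{13}$$
This is possible by Lemma 3(ii), because products of smooth functions determine a measure.

Fix a nonzero $\psi\in C_c^\infty(0,1)$ and a large integer $K$. For each pair of slots, define a field on $[0,1]^{e_i\cap e_j}$ by
$$\Psi_{ij}(w)=\xi^{ij}_{\lfloor Kw\rfloor}\prod_v\psi(Kw_v-\lfloor Kw_v\rfloor),$$
where the $\xi^{ij}_c$ are independent uniform signs and $\Psi_{ji}=\Psi_{ij}$. Put
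$$h_i(u_{e_i})=g_i(u_{e_i})\prod_{j\ne i}\Psi_{ij}(u_{e_i\cap e_j}),\qquad\delta=K^{-s}.$$
The functions $\delta h_i$ have mean zero and bounded Hölder norm.

**Lemma 9.** *As $K\to\infty$, the quantity $\mathbb E\,T^{(m)}(p_0)[h_1,\dots,h_m]$ has a nonzero limit. For $h=\sum_i\pm h_i$ with fixed signs,*
$$\operatorname{Var}T(p_0+\delta h)\lesssim\delta^2K^{-\min d_{ij}}.$$

*Proof.* The expectation of $\prod_i h_i(w_i)$ vanishes unless any two coordinates identified by $\pi$ lie in the same interval of length $1/K$. So a diagram in (2) that lacks an identification of $\pi$ contributes $O(1/K)$. By maximality, the only other active diagram is $\pi$.

The contribution of $\pi$ is the integral (13) with the extra factor $\prod_{i<j}\Psi_{ij}^2$. This factor is a fixed periodic function of $Ku$ with positive mean. By the Riemann–Lebesgue lemma, the integral tends to a positive multiple of (13).

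Changing one sign in $\Psi_{ij}$ changes $p_0+\delta h$ by $O(\delta K^{-d_{ij}})$ in $L^1$. It changes $T$ by at most the same order, since $T'$ has a bounded weight. There are $K^{d_{ij}}$ such signs, so the Efron–Stein inequality gives the variance bound. ∎

**The second term.** We may assume $s<d/4$, since otherwise the first term is at least as large. Take an active diagram of order two with overlap $d$. It is maximal.

By Lemma 9 and polarization, one choice of $h=h_1\pm h_2$ satisfies $|\mathbb E\,T''(p_0)[h,h]|\gtrsim1$. Hence
$$|\mathbb E\,T(p_0+\delta h)-T(p_0)|\gtrsim\delta^2.$$
The standard deviation is $O(\delta K^{-d/2})=o(\delta^2)$.

Write $h=\sum_c\xi_cb_c$. Then $\|b_c\|_1\lesssim K^{-d}$ and $\sum_c|b_c|\lesssim1$. The matrix $H_{cc'}=\int b_cb_{c'}/p_0$ therefore has norm $O(K^{-d})$. With $\xi'$ an independent copy of $\xi$, the $\chi^2$ divergence between the mixture and the process with intensity $2np_0$ satisfies
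$$1+\chi^2=\mathbb E\exp(2n\delta^2\,\xi^TH\xi')\le\exp(2n^2\delta^4\|H\|^2K^d)\le\exp(Cn^2K^{-4s-d}).$$
Taking $K$ to be a large multiple of $n^{2/(4s+d)}$ gives $\mathcal R_n\gtrsim n^{-4s/(4s+d)}$.

**The third term.** Here we compare two mixtures with each other, since both may be distinguishable from $p_0$. We need the following comparison of Polyanskiy and Wu [2020], and include its proof.

**Lemma 10.** *Let $\theta$ and finitely many $B_e$ be random signs. Given all of them, let the $Y_e$ be independent, with densities $q_{e,B_e}$. Suppose that $\int(\sqrt{q_{e,+}}-\sqrt{q_{e,-}})^2\le\eta_e\le1$. Let $\widetilde Y_e$ reveal $B_e$ with probability $\eta_e$, independently, and reveal nothing otherwise. Then $I(\theta;Y)\le I(\theta;\widetilde Y)$.*

*Proof.* Consider one channel, with $\mathbb P(B=1)=b$. By the Cauchy–Schwarz inequality,
$$\int\frac{(q_+-q_-)^2}{bq_++(1-b)q_-}\le\frac\eta{b(1-b)}.$$
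This says that $\eta H(B)-I(B;Y)$ is concave in $b$, where $H$ denotes entropy. Jensen's inequality gives
$$I(\theta;Y)=I(B;Y)-I(B;Y|\theta)\le\eta I(\theta;B)=I(\theta;\widetilde Y).$$
Apply this conditionally on all the other observations, and replace the $Y_e$ one at a time by the chain rule. ∎

We may assume $s<\mu-3d/4$, since otherwise the second term is at least as large as the third. Identifying variables never decreases $\mu(\pi)$, so there is a maximal active diagram $\pi$ with $\mu(\pi)=\mu$. Since $\mu\le d$, we have $s<d/4$ and
$$\min d_{ij}\ge2\mu-d>2s+d/2>4s. \tag{14}$$

No two slots of $\pi$ are equal, because that would give $\tau\le2d<3\mu$. The three points $u_{e_1},u_{e_2},u_{e_3}$ are thus distinct for almost every $u$. We can therefore choose $g_1,g_2,g_3$ in (13) with disjoint supports.

For $\theta=\pm1$, take the prior
$$f_\theta=p_0+\delta(h_1+h_2+\theta h_3).$$
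Put $h=h_1+h_2+h_3$. Changing the sign of $\Psi_{12}$ shows that $f_{-1}$ has the law of $p_0-\delta h$. Every cubic monomial in the $h_i$ other than $h_1h_2h_3$ is odd in one of the fields. Taylor's theorem therefore gives
$$\mathbb E\,T(f_1)-\mathbb E\,T(f_{-1})=2\delta^3\,\mathbb E\,T'''(p_0)[h_1,h_2,h_3]+O(\delta^4).$$
By Lemma 9 and (14), the means differ by order $\delta^3$, and the standard deviations are $o(\delta^3)$.

It remains to show that a uniform $\theta$ is nearly independent of the data. Form a graph whose vertices are the signs $\xi^{ij}_c$. It splits into $K^t$ disjoint parts, one for each cell of the variables common to all three slots. Each part is complete tripartite, with classes of sizes $K^{d_{ij}-t}$. Say that an edge between classes $ij$ and $il$ has *type* $i$.

An edge $e$ of type $i$ corresponds to the part of the support of $g_i$ in which the shared coordinates lie in the given cells. These regions are disjoint, and this one has volume at most $K^{-(d_{ij}+d_{il}-t)}$. On it, $f_\theta$ depends on a single sign $B_e$. This is the product of the two endpoint signs, multiplied by $\theta$ if $i=3$. Outside the regions, $f_\theta=p_0$.

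Given the signs, the restrictions of the process to the regions are independent. The squared Hellinger distance between two Poisson processes is at most that between their intensities. So Lemma 10 applies with
$$\eta_i=Cn\delta^2K^{-(d_{ij}+d_{il}-t)}$$
on edges of type $i$.

Let $\lambda_i$ be $\eta_i$ times the geometric mean of the two class sizes, and put $\lambda=Cn\delta^2K^{-\mu}$. The definition of $\mu(\pi)$ gives
$$\lambda_i=Cn\delta^2K^{-(d_{ij}+d_{il})/2}\le\lambda,\qquad K^t\lambda_1\lambda_2\lambda_3=(Cn\delta^2)^3K^{-\tau}\le\lambda^3. \tag{15}$$
We will have $\lambda\le1/6$, so in particular $\eta_i\le1$.

Call a cycle *bad* if it has an odd number of edges of type 3. If the revealed edges contain no bad cycle, then flipping a suitable set of vertices changes the endpoint products on exactly the revealed edges of type 3. In that case the revealed values are independent of $\theta$.

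In any cycle, the numbers of edges of types $i$ and $j$ add up to twice the number of vertices in class $ij$. The three edge counts thus have equal parity, and a bad cycle contains all three types. Within one part, the expected number of revealed cycles with a given sequence of classes is at most the product of the $\lambda_i$ along its edges. By (15), the expected number of revealed bad cycles is at most
$$K^t\sum_{l\ge3}3^l\lambda_1\lambda_2\lambda_3\lambda^{l-3}\le54\lambda^3.$$
Hence $I(\theta;\text{data})\le54\lambda^3\log2$.

Take $K$ to be a large multiple of $n^{1/(2s+\mu)}$, so that $\lambda$ is small. By Pinsker's inequality the two mixtures are within total variation distance $1/2$. Thus $\mathcal R_n\gtrsim\delta^3\asymp n^{-3s/(2s+\mu)}$, and Theorem 6 is proved. ∎

## 6 Examples

Let $p$ be the density of $(X,Y,Z)$, with dimensions $d_x,d_y,d_z\ge1$, and let $L$ be large. Differentiating any formula for $T$ lists all diagrams that can be active. A slot produced by the normalizing factor $\int f$ shares no variables. We use two further observations.

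**(a)** We have $\tau=d_{12}+|e_3\cap(e_1\cup e_2)|$. So if some slot of an active $\pi$ shares at most $d$ variables in total, then $\mu(\pi)\le2d/3$. Such a diagram never affects (1).

**(b)** Let $h_K$ and $h'_K$ be fixed bounded functions multiplied by $\prod_{v\in I}\cos(2\pi Kw_v)$. If $T''(p)[h_K,h'_K]$ does not tend to zero, then $d\ge|I|$. Indeed, diagrams of smaller overlap contribute $o(1)$ by the Riemann–Lebesgue lemma.

**Corollary 11 (Conditional divergences and information).** *For the conditional Rényi-$\alpha$ and Tsallis-$\alpha$ ($\alpha>0$), Kullback–Leibler, Hellinger, Bhattacharyya and Euclidean quantities of Póczos and Schneider [2012], and every $s>0$,*
$$\mathcal R_n\asymp n^{-1/2}+n^{-4s/(4s+d)}. \tag{16}$$
*Here $d=d_x+d_z$ for the divergences, and $d=d_x+d_y+d_z$ for the information measures. With $d=d_x+d_z$, the same holds for*
$$\frac1{\alpha-1}\int p_Z(z)\log\int p_{X|Z}^\alpha(v|z)\,p_{Y|Z}^{1-\alpha}(v|z)\,dv\,dz.$$

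*Proof.* Each formula uses $p$ only through marginals whose dimension is at most the stated $d$. So no slot shares more than that many variables. Let $h$ be the product of cosines in the coordinates of $(x,z)$ for the divergences, and of $(x,y,z)$ for the information measures. In every case $T(1+\epsilon h)=c\epsilon^2\int h^2+O(\epsilon^3)$ with $c>0$. Now apply (b) and (a). ∎

The next functional is the expression of Fukumizu et al. [2008] for the squared Hilbert–Schmidt norm of the normalized conditional cross-covariance operator. Its rate depends on a maximum of dimensions rather than on their sum.

**Corollary 12.** *The functional*
$$\iint\frac{\big(p_{XY}-\int p_{XZ}\,p_{YZ}/p_Z\,dz\big)^2}{p_X\,p_Y}\,dx\,dy$$
*has the rate (16) with $d=\max(d_x+d_y,d_z)$.*

*Proof.* Slots share $z$ only if they differentiate the same copy of the inner integral. Its integrand is linear in each of $p_{XZ}$ and $p_{YZ}$, so such slots share neither $x$ nor $y$ with each other. This bounds the pair dimension. In a diagram of order three, either all slots share $z$ and nothing else, or some slot shares only coordinates of $x$ and $y$. So (a) applies once $d$ is identified.

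At the uniform density, (b) gives $d\ge d_x+d_y$. Next take $p=1+\frac12\cos(2\pi x_1)\cos(2\pi y_1)$, and let $c_K$ be the product of cosines in $z$. The mixed derivative in the directions $\cos(2\pi x_1)c_K$ and $\cos(2\pi y_1)c_K$ equals $-4\int(p-1)^2\int c_K^2$. Thus $d\ge d_z$. ∎

Our last example is the total mass of the Kirkwood approximation to $p$,
$$\mathcal K(p)=\iiint p(x|y)p(y|z)p(z|x)=\iiint\frac{p_{XY}\,p_{YZ}\,p_{XZ}}{p_X\,p_Y\,p_Z}.$$
It bounds the information that conditioning can remove: Jensen's inequality gives $I(X;Y)-I(X;Y|Z)\le\log\mathcal K(p)$.

**Corollary 13.** *If $d_x\le d_y\le d_z$, the minimax rate of $\mathcal K$ is*
$$n^{-1/2}+n^{-4s/(4s+d_z)}+n^{-6s/(4s+d_x+d_y)},$$
*up to a factor $\log^2n$. No logarithm is needed when the three dimensions are equal.*

*Proof.* The numerator is linear in each pair marginal, so all overlaps are at most $d_z$. Differentiating the three pair marginals once each gives a diagram with overlaps $d_x,d_y,d_z$ and $t=0$. It arises in no other way, and its weight is $1/(p_Xp_Yp_Z)$. It is therefore active, with $\mu(\pi)=(d_x+d_y)/2$. Lemma 3(i) gives $d=d_z$. Observation (a) covers every other diagram of order three. ∎

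Both kinds of entry in the minimum defining $\mu(\pi)$ are needed. For $(d_x,d_y,d_z)=(4,4,5)$ we have $\mu=4<\tau/3$, and the rate for $s<1/4$ is $n^{-3s/(2s+4)}$, up to logarithms. If instead $X,Y,Z$ are scalar and $\mathcal K$ is averaged conditionally on a fourth scalar variable, the same argument gives $d=2$ and $\mu=\tau/3=5/3$. The rate for $s<1/6$ is then $n^{-9s/(6s+5)}$, up to logarithms.

## 7 Discussion and Conclusion

We have determined the minimax exponent of every functional obtained from a positive Hölder density by integration and smooth composition. The exponent depends only on how two or three perturbations of the density can share variables. Our estimator does use a rough density estimate as an expansion point, but the accuracy of that estimate does not enter the rate.

Several questions remain. A gap of $\log^2n$ is left when $s\le\mu-3d/4$ and $\mu<d$. The estimator needs to know $s$ and $L$, and we do not claim that Step 3 can be carried out in polynomial time. The lower bound is proved for sufficiently large Hölder balls. Densities that may vanish, and nonsmooth operations such as the absolute value, are outside our setting. Finally, we have not analyzed the nearest neighbor estimators of Póczos and Schneider themselves. Corollary 11 gives the benchmark against which they can be measured.
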